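# A Direct Proof of Convergence for Cost-Optimized Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The COST-Q algorithm of Liu, Zhou and Cai learns which diagnostic tests to order from records with informatively missing results. Their main theorem states that the excess loss of the learned policy is $o_p(n^{-1/4})$, uniformly in the baseline covariates. We give a two-step proof. An algebraic identity bounds each patient's excess loss by three regression residuals, with coefficients in $\{-1,0,1\}$. This bound is then averaged over the patients who received the first test. The argument needs no intermediate policy, no preliminary convergence theorem for the second decision, and no separate analysis of the imputed losses. It gives a finite-sample inequality from which the original rate follows. We also resolve three inconsistencies in the original formulation.

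## 1. Introduction

A diagnostic test is worth ordering when the expected improvement in prediction exceeds its cost. Learning such decisions from medical records is complicated by the fact that earlier findings determine which later results are recorded. Liu, Zhou and Cai (n.d.), hereafter LZC, address this with COST-Q, a backward regression procedure that combines inverse probability weighting with imputation. Their main result, Theorem 5, transfers a uniform $o_p(n^{-1/4})$ rate from the fitted models to the loss of the learned policy.

The original proof follows the algorithm backward through seven auxiliary results: Propositions 1 and 2, Theorem 4, and Lemmas 7–10. It shows in turn that the second-stage contrast, the value of the second-stage rule, the imputed loss and the first-stage contrasts converge. It then compares the learned and optimal policies through an intermediate policy indexed by a second sample size.

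Several earlier works bound the loss of a greedy policy. Singh and Yee (1994) use the error in the optimal value function, while Kakade and Langford (2002) and Murphy (2005) express differences in value through advantages. Closest to our argument is the telescoping bound in terms of Bellman residuals of Xie and Jiang (2020, Theorem 2). Its supremum-norm form goes back to Williams and Baird (1993), and Duan and Wainwright (2024) use a finite-horizon form. We borrow from this work the idea of subtracting the fitted values and discarding them by greediness. Applying those bounds to COST-Q would still leave its weighted and partly imputed responses to be related to Bellman residuals. More recently, Zhou et al. (2026) proved regret bounds for a doubly robust, cross-fitted version of COST-Q. That is a different estimator, and they measure its errors in $L_2$.

We do the telescoping for a single patient, using the partly imputed response itself. Imputation then only changes the coefficient of a residual that is already present, and this coefficient stays in $\{-1,0,1\}$. Both decisions and the imputation are thus handled by one identity. What remains is the standard weighting calculation (Horvitz and Thompson, 1952; Robins et al., 1994), which LZC also use and which we write out. No outside result is invoked.

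Sections 2 and 3 recall the problem and the estimator, Section 4 states the results, and Section 5 concludes. The whole proof of the main theorem is in Supplement A.1.

## 2. Problem Setup

Let $Y$ be the outcome, $X_0$ the baseline covariates, and $X_1,X_2$ the results of two tests. The indicator $S_j$ records whether test $j$ was performed. The training sample consists of $n$ independent copies of $(Y,X_0,S_1X_1,S_2X_2,S_1,S_2)$. Write
$$H=(X_0,S_1X_1,S_1),\qquad \pi_1=\mathbb P(S_1=1\mid X_0),\qquad \pi_2=\mathbb P(S_2=1\mid H).$$
Our assumptions are numbered as in LZC.

**Assumption 1 (Independence)** *$(Y,X_1,X_2)\perp S_1\mid X_0$ and $(Y,X_2)\perp S_2\mid H$.*

Given a loss $L$, fixed predictors $m_0,m_1,m_2,m_{12}$ and costs $c_1,c_2$, put
$$
\begin{aligned}
Err_0&=L(Y,m_0(X_0)), & Err_1&=L(Y,m_1(X_0,X_1))+c_1,\\
Err_2&=L(Y,m_2(X_0,X_2))+c_2, & Err_{12}&=L(Y,m_{12}(X_0,X_1,X_2))+c_1+c_2.
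\end{aligned}
$$

A policy $d=(d_0,d_1)$ is a pair of measurable rules. The rule $d_0(X_0)\in\{0,1,2\}$ stops, orders test 1, or orders only test 2. After test 1, the rule $d_1(X_0,X_1)\in\{0,2\}$ stops or orders test 2. The realized loss is
$$
Err^d=Err_0\,\mathbb I(d_0=0)+\{Err_1\mathbb I(d_1=0)+Err_{12}\mathbb I(d_1=2)\}\,\mathbb I(d_0=1)+Err_2\,\mathbb I(d_0=2).
$$
By the tower property, the Q-functions of LZC can be written as
$$
Q_1^{d_1}=\mathbb E[Err_1\mathbb I(d_1=0)+Err_{12}\mathbb I(d_1=2)\mid X_0,X_1],\qquad Q_0^d=\mathbb E[Err^d\mid X_0].
$$
The optimal policy $d^*$ is defined backward: $d_1^*$ minimizes $Q_1^{d_1}$ pointwise, and $d_0^*$ minimizes $Q_0^{(d_0,d_1^*)}$ pointwise. Hence every policy $d$ satisfies
$$Q_0^d\ \ge\ Q_0^{(d_0,d_1^*)}\ \ge\ Q_0^{d^*}.\tag{1}$$

## 3. Method

COST-Q starts from estimates $\widehat\pi_1(X_0)$ and $\widehat\pi_2(H)$ and fits three least-squares regressions over chosen model classes. We suppress the dependence on $n$.

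### 3.1 Step 1: Estimating $d_1^*$

Among the patients with $S_1=1$, regress
$$U_{12}=S_2Err_{12}/\widehat\pi_2-Err_1$$
on $(X_0,X_1)$. Call the fit $\widehat\Delta_{12|1}$, and set $\widehat d_1=2\,\mathbb I(\widehat\Delta_{12|1}<0)$.

### 3.2 Step 2: Estimating $d_0^*$

Impute the missing losses by
$$
\widehat{Err}_{12}=S_2Err_{12}+(1-S_2)(Err_1+\widehat\Delta_{12|1}),\qquad
\widehat Q_1=Err_1\mathbb I(\widehat d_1=0)+\widehat{Err}_{12}\mathbb I(\widehat d_1=2).\tag{2}
$$
Regress
$$U_1=S_1\widehat Q_1/\widehat\pi_1-Err_0\qquad\text{and}\qquad U_2=S_2Err_2/\widehat\pi_2-Err_0$$
on $X_0$, obtaining $\widehat\Delta_{1|0}$ and $\widehat\Delta_{2|0}$. With $\widehat\Delta_{0|0}=0$, let $\widehat d_0$ be an index $j\in\{0,1,2\}$ minimizing $\widehat\Delta_{j|0}(X_0)$. Ties may be broken by any measurable rule.

## 4. Theoretical Results

Expectations refer to a new patient, with the training sample held fixed. We write $\|\cdot\|_\infty$ for the supremum norm and use versions of the conditional distributions for which Assumption 1 holds at every covariate value. With arbitrary versions, the same statements hold with essential suprema.

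### 4.1 Convergence of $\widehat d$

The errors of the three regressions, each measured against the conditional mean of its own response, are
$$
\varepsilon_{12}=\big\|\widehat\Delta_{12|1}-\mathbb E[U_{12}\mid X_0,X_1,S_1=1]\big\|_\infty,\qquad
\varepsilon_j=\big\|\widehat\Delta_{j|0}-\mathbb E[U_j\mid X_0]\big\|_\infty\quad(j=1,2).
$$

**Assumption 2 (Propensities)** *For some constant $c_0>0$, we have $\pi_j,\widehat\pi_j\ge c_0$ for $j=1,2$. Moreover, $\eta:=c_0^{-1}\max_j\|\widehat\pi_j-\pi_j\|_\infty=o_p(n^{-1/4})$.*

**Assumption 3 (Bounded losses)** *For some constant $B$, the variables $Err_0,Err_1,Err_2,Err_{12},\widehat{Err}_{12}$ lie in $[0,B]$.*

**Assumption 4 (Second-stage regression)** *$\varepsilon_{12}=o_p(n^{-1/4})$.*

**Assumption 5 (First-stage regressions)** *$\varepsilon_1,\varepsilon_2=o_p(n^{-1/4})$.*

**Theorem 1 (Convergence of $\widehat d$)** *Suppose that Assumptions 1 and 3 and the lower bounds in Assumption 2 hold. Then, for every training sample and every policy $d$,*
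$$Q_0^{\widehat d}(X_0)-Q_0^{d}(X_0)\ \le\ \varepsilon_1+\varepsilon_2+\varepsilon_{12}+3B\eta.\tag{3}$$
*In particular, under Assumptions 1–5, we have $Q_0^{\widehat d}\ge Q_0^{d^*}$ and*
$$\sup_{X_0}\big\{Q_0^{\widehat d}(X_0)-Q_0^{d^*}(X_0)\big\}=o_p(n^{-1/4}).$$

The last assertion is Theorem 5 of LZC. They also take the predictors $m$ to be optimal, and they impose Assumption 4 uniformly over a second sample size $n_0$. Neither requirement is needed here.

### 4.2 Relation to the original formulation

The text of LZC is inconsistent in three places, which we have resolved as follows.

1. Their equations (4) and (6) order test 2 when it *increases* the expected loss. We use the opposite sign, as do their Section 2, their proof of Theorem 4, and Zhou et al. (2026).
2. Their Assumptions 4 and 5 are printed without absolute values. They are described and used as uniform convergence, and we state them that way.
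3. Their algorithm uses the response $\widehat Q_1$ in (2), whereas their Section 4 reuses the symbol for $\mathbb E[\widehat Q_1\mid X_0,X_1]$. We state Assumption 5 for the response that is actually regressed.

The next proposition settles the other reading of the third point. It plays no part in the proof of Theorem 1.

**Proposition 2** *Suppose that $\widehat Q_1$ is replaced by $\mathbb E[\widehat Q_1\mid X_0,X_1]$ in the target $\mathbb E[U_1\mid X_0]$ that defines $\varepsilon_1$.*

*(a) If $(Y,X_1,X_2)\perp S_2\mid H$, then Theorem 1 holds unchanged.*

*(b) Without this condition, Assumptions 1–5 do not imply that the excess loss tends to zero.*

The condition in (a) expresses the verbal model of LZC, in which the second test is ordered on the basis of $H$ alone. By (b), it cannot be dropped under this reading, whatever proof is used. Supplement A.2 proves both parts.

## 5. Conclusion

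The convergence of COST-Q follows from one inequality between realized losses and regression residuals. The learned policy is compared directly with an arbitrary competitor, so the true contrasts and the optimal continuation value never enter the upper bound. Since (3) holds for each training sample, any uniform rate shared by the fitted models passes to the policy. As in LZC, the rates of those models are hypotheses and must be verified for the chosen learner.

## References

Y. Duan and M. J. Wainwright. Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. *arXiv:2401.05233*, 2024.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260):663–685, 1952.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

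D. Liu, D. Zhou, and T. Cai. Optimizing the cost-benefit of diagnostic tests in clinical decision-making. Manuscript, n.d.

S. A. Murphy. A generalization error for Q-learning. *Journal of Machine Learning Research*, 6:1073–1097, 2005.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association*, 89(427):846–866, 1994.

S. P. Singh and R. C. Yee. An upper bound on the loss from approximate optimal-value functions. *Machine Learning*, 16(3):227–233, 1994.

R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical report, Northeastern University, 1993.

T. Xie and N. Jiang. Q\* approximation schemes for batch reinforcement learning: A theoretical comparison. *arXiv:2003.03924*, 2020.

D. Zhou, Y. Zhang, D. Jin, Y. Zheng, L. Tian, and T. Cai. Cost-optimal sequential testing via doubly robust Q-learning. *arXiv:2604.11165*, 2026.

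## A. Supplementary materials

### A.1 Proof of the convergence of $\widehat d$

**Proof** [Proof of Theorem 1]

*Step 1: One patient.* Let $a=\mathbb I(\widehat d_1=2)$ and $b=\mathbb I(d_1=2)$. Put $R_0=0$ and define the residuals
$$
R_1=\widehat Q_1-Err_0-\widehat\Delta_{1|0},\qquad
R_2=Err_2-Err_0-\widehat\Delta_{2|0},\qquad
R_{12}=Err_{12}-Err_1-\widehat\Delta_{12|1}.
$$
By (2), $\widehat Q_1=Err_1+a(\widehat\Delta_{12|1}+S_2R_{12})$. When $d_0=1$, we also have $Err^d=Err_1+b(\widehat\Delta_{12|1}+R_{12})$. Hence, for each of the three values of $d_0$,
$$
Err^d-Err_0=\widehat\Delta_{d_0|0}+R_{d_0}+\mathbb I(d_0=1)\big\{(b-a)\widehat\Delta_{12|1}+(b-aS_2)R_{12}\big\}.\tag{4}
$$
The definition of $\widehat d$ gives $\widehat\Delta_{\widehat d_0|0}\le\widehat\Delta_{d_0|0}$ and $(b-a)\widehat\Delta_{12|1}\ge0$. Subtracting (4) from the same identity for $\widehat d$, in which $b=a$, yields
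$$
Err^{\widehat d}-Err^d\ \le\ R_{\widehat d_0}-R_{d_0}+WR_{12},\tag{5}
$$
where
$$W=\mathbb I(\widehat d_0=1)(a-aS_2)-\mathbb I(d_0=1)(b-aS_2).$$
The coefficient $W$ is a function of $(X_0,X_1,S_2)$. It equals $a-b$, $a-aS_2$, $aS_2-b$ or $0$, so $|W|\le1$.

*Step 2: Averaging.* Let $\mathbb E_1$ denote expectation conditional on $S_1=1$. By the first part of Assumption 1,
$$\mathbb E_1[\,\cdot\mid X_0]=\mathbb E[\,\cdot\mid X_0]\quad\text{on functions of }(Y,X_0,X_1,X_2).\tag{6}$$
With $\rho_j=\pi_j/\widehat\pi_j$, the three regression targets are
$$
\begin{aligned}
\mathbb E[U_1\mid X_0]&=\mathbb E_1[\rho_1\widehat Q_1-Err_0\mid X_0],\\
\mathbb E[U_2\mid X_0]&=\mathbb E[\rho_2Err_2-Err_0\mid X_0],\\
\mathbb E_1[U_{12}\mid X_0,X_1]&=\mathbb E_1[\rho_2Err_{12}-Err_1\mid X_0,X_1,S_2].
\end{aligned}
$$
The first line uses $\mathbb E[S_1\widehat Q_1\mid X_0]=\pi_1\mathbb E_1[\widehat Q_1\mid X_0]$, and (6) for $Err_0$. The second follows by conditioning on $H$, since $Err_2\perp S_2\mid H$. For the third, Assumption 1 makes $(Err_1,Err_{12})$ independent of $S_2$ given $(X_0,X_1)$ and $S_1=1$. We may therefore replace the factor $S_2$ by $\pi_2$ and then add $S_2$ to the conditioning.

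Since $|\rho_j-1|\le\eta$ and $\widehat Q_1,Err_2,Err_{12}\in[0,B]$, replacing $\rho_j$ by $1$ changes each right-hand side by at most $B\eta$. The definitions of the regression errors, together with (6) for $R_2$, now give
$$
\big|\mathbb E_1[R_j\mid X_0]\big|\le\varepsilon_j+B\eta\quad(j=1,2),\qquad
\big|\mathbb E_1[R_{12}\mid X_0,X_1,S_2]\big|\le\varepsilon_{12}+B\eta.\tag{7}
$$

Apply $\mathbb E_1[\,\cdot\mid X_0]$ to (5). By (6), the left side becomes $Q_0^{\widehat d}-Q_0^d$. On the right, each of $R_1,R_2,R_{12}$ has a coefficient in $\{-1,0,1\}$ that is determined by its conditioning variables in (7). The tower property therefore gives (3). Taking $d=d^*$ and using (1) and Assumptions 2, 4 and 5 gives the last assertion. ■

### A.2 Proof of the proposition in Section 4.2

**Proof** [Proof of Proposition 2]

(a) Since $S_1\perp X_1\mid X_0$, the modified target is $\mathbb E[\rho_1\widehat Q_1-Err_0\mid X_0]$. Thus the bound on $R_1$ in (7) holds with $\mathbb E$ in place of $\mathbb E_1$. The same is true for $R_2$, by (6).

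Under the additional condition, the law of $(S_1,S_2)$ given $(Y,X_0,X_1,X_2)$ depends only on $(X_0,X_1)$. Hence
$$\mathbb E[R_{12}\mid X_0,X_1,S_2]=\mathbb E[R_{12}\mid X_0,X_1]=\mathbb E_1[R_{12}\mid X_0,X_1,S_2].$$
All of (7) therefore holds with $\mathbb E$, and applying $\mathbb E[\,\cdot\mid X_0]$ to (5) proves (3).

(b) Let $X_0$ be constant. Take independent variables $X_1,S_1,\xi\sim\mathrm{Ber}(1/2)$ and $X_2$ uniform on $\{-1,0,1\}$, and set $Y=X_1X_2$. Put $S_2=1-X_1$ on the event $A=\{S_1=0,\ X_2=0\}$, and $S_2=\xi$ elsewhere. On $A$, the triple $(Y,X_2,H)$ is constant and $X_1$ is still a fair coin. Thus $S_2$ is a fair coin given $(Y,X_2,H)$, and Assumption 1 holds with $\pi_1=\pi_2=1/2$.

Use squared loss, costs $c_1=0.03$ and $c_2=0.64$, and the optimal predictors $m_0=m_1=0$, $m_2=X_2/2$, $m_{12}=X_1X_2$. Then
$$Err_0=Y^2,\qquad Err_1=Y^2+0.03,\qquad Err_2=X_2^2/4+0.64,\qquad Err_{12}=0.67.$$
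Let each model class contain only its target, with the modified target used for $\widehat\Delta_{1|0}$. Assumptions 2, 4 and 5 then hold with zero error, and
$$\widehat\Delta_{12|1}=0.64-\tfrac23X_1,\qquad a=X_1,\qquad R_{12}=X_1\big(\tfrac23-X_2^2\big).$$
The imputed loss $Y^2+0.67-\frac23X_1$ lies in $[0,2]$, so Assumption 3 holds with $B=2$.

Since $\mathbb E R_{12}=0$ and $S_2R_{12}=0$ on $A$, we have $\mathbb E[S_2R_{12}]=-\frac12\mathbb E[R_{12}\mathbb I(A)]=-\frac1{36}$. Consequently,
$$
\widehat\Delta_{1|0}=\mathbb E[\widehat Q_1-Err_0]=0.03+\tfrac12\big(0.64-\tfrac23\big)-\tfrac1{36}=-\tfrac1{90},\qquad
\widehat\Delta_{2|0}=0.64-\tfrac16>0.
$$
The learned policy therefore orders test 1, and its expected loss is $(0.03+0.67)/2=0.35$. Stopping at once has expected loss $1/3$. The excess loss is thus at least $1/60$ for every $n$. ■
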